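# One Pass Is Enough: What a Few Rounds of Gibbs Augmentation Can Achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

FAST-DAD distills an ensemble into a small model using synthetic rows, which it produces by starting a Gibbs sampler at each training row and stopping after a few rounds. We determine what this sampler can achieve on an arbitrary distribution on $[0,1]^d$, with no assumption on mixing, sparsity or positivity. Suppose that an even number $t$ of rounds, with exact conditionals and $n$ starting rows, reaches Wasserstein error $\varepsilon$. We prove that resampling all features at once, independently, from their conditionals at the training row has error at most $5\big(\varepsilon+\sqrt{2(\log n)/d}\big)^{1/(2t)}$. The exponent is optimal. When $\log n=o(d)$, every fixed number of rounds is consistent on exactly the same problems as this single pass. For features in a fixed finite alphabet, subexponentially many rows suffice if and only if the dual total correlation is $o(d)$. In that regime the single pass is locally minimax up to a factor of 4 and a vanishing additive term, and it tolerates errors in the learned conditionals that break the Gibbs sampler.

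## 1 Introduction

A distilled student sees its teacher only at the inputs used for distillation. Unlabeled rows are often scarce in tabular problems, so extra inputs have to be manufactured. The FAST-DAD method of Fakoor et al. [1] learns the conditional distribution of each feature given the others, starts a Gibbs sampler at each training row, and has the teacher label the output. One *round* of the sampler updates every feature once, in a fresh random order. In their benchmark, one round gave better average accuracy than five or ten.

**Motivation.** The method rests on the hope that a few rounds can stand in for a model of the joint distribution. The analysis in [1] leaves this open. It assumes that synthetic rows are independent of their starting points, and its bound never improves on the rate without augmentation. Later work on chains started from data gives sufficient conditions, such as spectral gaps, for long runs to succeed [4–6]. Three questions remain. Which distributions can a few rounds reproduce? What do the rounds after the first contribute? Is sequential updating needed at all?

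The last question appears to have an obvious answer. Sequential updates preserve the data distribution, while simultaneous updates generally do not. We show that, in high dimension, this difference disappears whenever a bounded number of rounds succeeds.

Our contributions are the following.

1. We bound the error of one simultaneous pass by the error of $t$ Gibbs rounds, for every distribution and at the same sample size. The exponent is optimal for $t=1$ and every even $t$ (Theorem 2).
2. We show that one observable number, the extra distance travelled in the second round, bounds both how much later rounds can change the output and how fast their error can decay (Theorem 3).
3. We characterize the discrete distributions that a bounded number of rounds can reproduce from subexponentially many rows (Corollary 4).
4. We show that the single pass only needs conditionals that are accurate on average at the training rows. When features are not much easier to predict from full conditionals than autoregressively, no method can guarantee a much smaller error (Proposition 5 and Theorem 6).

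Our quantitative results concern wide tables, where $\log n\ll d$, and Lipschitz losses. Corollary 4 covers all bounded losses.

## 2 Related Work

Synthetic inputs were used for model compression by Bucilua et al. [2], and short chains started at the data come from contrastive divergence [3]. The closest theory is that of Koehler, Lee and Vuong [5], which extends [4]; see also [6]. Given a $k$-th order spectral gap and a warm-start condition, they show that a sufficiently long run from $\tilde O(k/\varepsilon^2)$ data points reaches total variation error $\varepsilon$. Risteski and Vuong [7] prove that generating fresh samples from certain Ising models is computationally hard even when the parameters are known. Those results concern particular classes of distributions, whereas our upper and lower bounds hold for each distribution.

Mixing-time lower bounds of order $d\log d$ for random-scan dynamics are known on bounded-degree graphs [8] and for ferromagnetic Ising models [9]. Theorem 3 gives a counterpart for random-order rounds, in relative entropy, that needs no graph or monotonicity. The bias of asynchronous Gibbs sampling has been bounded under weak-dependence conditions such as Dobrushin's [10, 11]. Our only hypothesis is that the sequential sampler succeeds. The single pass itself is the familiar synchronous Gibbs update, and it is related to leave-one-out denoising [12].

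Austin [14] showed that a measure with small dual total correlation [13] is a low-information mixture of near-product measures. We use his conditioning argument in Theorem 6. The same quantity controls the number of steps in masked diffusion [15], where conditionals given arbitrary subsets of features are available.

Several of our tools are classical: the lag-one covariance formula for Gibbs samplers [16], Marton's sequential coupling [17], forward–backward martingale decompositions [18, 19], and the inner-product tests of tracing attacks [20]. We know of no earlier assumption-free comparison between several Gibbs rounds and one simultaneous pass.

## 3 From Distillation to Transport

Let $p$ be a Borel probability measure on $[0,1]^d$ with $d\ge2$, and let $x_1,\dots,x_n$ be independent rows drawn from it. We write $X$ for a generic row, $x^i$ for feature $i$ of $x$, and $p_i(\cdot\mid x^{-i})$ for its conditional law given the other features. For a teacher $f$, a student $g\in\mathcal G$ and a loss $\ell$, the distillation risk is
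$$D(f,g,p)=\mathbb E\,\ell(f(X),g(X)).$$

**Approximation.** Let $\rho(x,y)=\frac1d\sum_i|x^i-y^i|$, and let $W$ be the Wasserstein-1 distance for $\rho$. By Kantorovich duality, $W(\hat p,p)$ is the largest difference between the means of a 1-Lipschitz function under $\hat p$ and $p$. Synthetic rows cost only computation, so we let the student see the whole augmentation distribution $\hat p$. The distance $W$ then describes its worst-case excess risk.

**Lemma 1.** *Suppose that $x\mapsto\ell(f(x),g(x))$ is $L$-Lipschitz for every $g\in\mathcal G$. Then any minimizer of $D(f,\cdot,\hat p)$ has excess risk at most $2L\,W(\hat p,p)$ under $p$. Conversely, for each $p$ and $a\in(0,1)$ there is such a problem with $L=1$ in which every minimizer has excess risk $a$ whenever $W(\hat p,p)>a$.*

*Proof.* Replacing $p$ by $\hat p$ changes each risk by at most $LW(\hat p,p)$, which gives the first claim. For the second, take $f=0$ and the absolute loss. Let $\mathcal G$ consist of the constant $1-a$ and all 1-Lipschitz functions with $p$-mean 1. All of these are nonnegative. If $W(\hat p,p)>a$, some student of the second kind has $\hat p$-mean below $1-a$. The minimizer is then of the second kind, and its true risk is 1. ∎

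**Augmentation kernels.** A Markov kernel $M$ defines an augmentation distribution and an error,
$$\hat p_M=\frac1n\sum_{j=1}^n M(x_j,\cdot),\qquad e(M)=\mathbb E\,W(\hat p_M,p).$$
The triangle inequality and joint convexity of $W$ give
$$|e(M)-e(M')|\le \mathbb E\,W\big(M(X,\cdot),M'(X,\cdot)\big).\tag{1}$$

Let $P_i$ resample feature $i$ from $p_i$. We compare the kernels
$$K=\frac1{d!}\sum_\sigma P_{\sigma(1)}\cdots P_{\sigma(d)}\qquad\text{and}\qquad \Pi(x,\cdot)=\bigotimes_{i=1}^d p_i(\cdot\mid x^{-i}).$$
Thus $K^t$ is the $t$-round sampler of [1] with exact conditionals. We call $\Pi$ the *single pass*.

**Two statistics of a table.** Let $Z_0\sim p$, and let $Z_t$ be the state after $t$ rounds. Define
$$R_t=\mathbb E\,\rho(Z_0,Z_t),\qquad \gamma=R_2-R_1 .$$
The sequence $R_t$ is the $\ell_1$ version of the "diffusion" curve plotted in [1]. One can estimate $\gamma$ by running two rounds.

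Next, let $F_i$ be the distribution function of $X^i$ given all other features. Let $G_i^\sigma$ be its distribution function given only the features that precede it in a uniformly random order $\sigma$. Define
$$\delta=\frac1d\sum_{i=1}^d\mathbb E\int_0^1\big(F_i(s)-G_i^\sigma(s)\big)^2\,ds .$$
This measures how much easier it is to predict a feature from all the others than to predict it autoregressively. We have $0\le\gamma\le8\delta$ (Lemma A1).

Throughout, we write
$$\kappa=\sqrt{\frac{2\log n}{d}},\qquad \tau=\begin{cases}t&\text{if $t=1$ or $t$ is even,}\\ t+1&\text{otherwise.}\end{cases}$$

## 4 Gibbs Augmentation via a Single Pass

Distillation with the single pass has three steps.

1. Evaluate the $d$ conditionals at each training row.
2. To make a synthetic row, pick a training row and draw all features independently from its stored conditionals.
3. Label the synthetic rows with the teacher and fit the student.

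This takes one batch of $nd$ evaluations, however many rows are drawn. Drawing $m$ rows from separate $t$-round chains takes $mtd$ evaluations, in $td$ sequential stages. Our main result compares the errors of the two procedures.

**Theorem 2 (One pass is enough).** *For every $p$ on $[0,1]^d$ and all $n,t\ge1$,*
$$e(\Pi)\le5\,\big(e(K^t)+\kappa\big)^{1/(2\tau)}\tag{2}$$
*and*
$$e(K^t)\le e(\Pi)+12\sqrt{t\,\big(e(\Pi)+\kappa\big)}.\tag{3}$$
*The exponent in (2) cannot be replaced by any number larger than $1/(2t)$, even if the constant may depend on $t$.*

*In particular, along any sequence of problems with $\log n=o(d)$, the following are equivalent: $e(K^t)\to0$ for some fixed $t$; $e(K^t)\to0$ for every fixed $t$; $e(\Pi)\to0$.*

The equivalence holds at the given sample size, which may be polynomial in $d$ or smaller. It fails if $t$ is allowed to grow, however slowly (Section 5).

### 4.1 What Extra Rounds Can Add

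Two opposing bounds lie behind Theorem 2.

**Theorem 3.** *For every $p$ and all $n,t\ge1$:*

*(a) $\mathbb E\,W\big(K^t(X,\cdot),\Pi(X,\cdot)\big)\le4\sqrt{t\gamma}$.*

*(b) With $r=\max\{2\gamma,\delta\}$,*
$$e(K^t)\ge\frac14r^\tau-\kappa\qquad\text{and}\qquad I(Z_0;Z_t)\ge\frac d{32}\,r^{2\tau}.$$

If the second round adds little distance, part (a) says that the chain imitates the single pass for all $t\ll1/\gamma$. If it adds substantial distance, part (b) says that the error can decay no faster than geometrically, down to the level $\kappa$. The function that detects this error is a maximum of $n$ additive models, one for each training row.

The information bound also settles the independence assumption of [1] for exact conditionals. If $Z_0$ and $Z_t$ are independent for some finite $t$, then $\delta=0$. Every feature is then independent of the others, so $p$ is a product measure. If $\delta$ is bounded below, reaching $I(Z_0;Z_t)\le1$ takes $\Omega(\log d)$ rounds.

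Theorems 2 and 3 are proved in Appendix B. The increments $R_{s+1}-R_s$ are the moments of a positive measure. A tracing test shows that a small error forces the $\tau$-th moment to be small, and hence all lower moments as well. These lower moments measure how far the conditionals move along the chain. When they barely move, they can all be evaluated at the starting row.

### 4.2 Which Tables Can Be Augmented

For discrete features, the dual total correlation is
$$\mathrm{DTC}(p)=H(X)-\sum_iH(X^i\mid X^{-i}).$$
It is the amount by which the best expected log-pseudolikelihood exceeds the best expected log-likelihood.

**Corollary 4.** *Fix a finite set $\Sigma\subset[0,1]$, and let $p$ range over a sequence of distributions on $\Sigma^d$ with $d\to\infty$. The following are equivalent.*

*(a) $\mathrm{DTC}(p)=o(d)$.*

*(b) For some $n=e^{o(d)}$, one round gives $\mathbb E\,\mathrm{TV}(\hat p_K,p)\to0$.*

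*(c) For some $n=e^{o(d)}$ and some fixed $t$, we have $e(K^t)\to0$.*

The proof is in Appendix C. Condition (b) gives vanishing excess risk for every teacher and student class with a uniformly bounded loss. The main content is that (c) implies (a). If pseudolikelihood beats likelihood by a constant per feature, then no bounded number of rounds reproduces $p$ from subexponentially many rows, even with perfect conditionals.

### 4.3 Training the Student with Learned Conditionals

The single pass evaluates the learned conditionals $q_i$ only at real rows. Define their average error there by
$$\beta=\frac1{nd}\sum_{j,i}W_1\big(q_i(\cdot\mid x_j^{-i}),\,p_i(\cdot\mid x_j^{-i})\big),$$
where $W_1$ is the Wasserstein distance on $[0,1]$.

**Proposition 5.** *Let the teacher and the $q_i$ depend arbitrarily on the training rows. Under the Lipschitz assumption of Lemma 1, a student trained on the single pass through the $q_i$ has expected excess risk at most $2L\,(e(\Pi)+\mathbb E\beta)$.*

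*If each $q_i$ maximizes its term of the pseudolikelihood, on those same rows, over a fixed class of $N$ conditional densities containing $p_i$, then $\mathbb E\beta\le\sqrt{2(\log N)/n}$.*

The bound does not involve the size of the student class. Together with (2), it shows that the single pass with $\mathbb E\beta\to0$ is consistent whenever $\kappa\to0$ and a bounded number of exact Gibbs rounds is consistent. The sequential sampler has no such guarantee (Section 5).

Could another method, such as a very long chain, make better use of conditionals that are accurate on average? When $\delta$ is small, it cannot guarantee much more. We state this as a local minimax bound, in the spirit of [24].

**Theorem 6 (Local optimality).** *For every $p$, $n$ and $\alpha\in(0,1)$, there are a set $S$ of at most $\alpha d$ features and a random distribution $p'$ with $\mathbb Ep'=p$ such that:*

*(a) almost surely, $p_i$ is the exact conditional of $p'$ for every $i\notin S$;*

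*(b) every estimator $\tilde p$ based on $n$ rows from $p'$, even one that knows $p$ and $S$, satisfies*
$$\mathbb E\,W(\tilde p,p')\ge\frac14\Big(e(\Pi)-\alpha-2\sqrt{\delta/\alpha}\Big).$$

*Here $e(\Pi)$ and $\delta$ refer to $p$.*

For $\delta>0$, taking $\alpha=\delta^{1/3}$ gives the lower bound $\frac14(e(\Pi)-3\delta^{1/3})$. Both results are proved in Appendix D.

## 5 Examples

Appendix E contains the calculations for this section.

**Latent classes.** Suppose the features are independent given a hidden label with $k$ values. Without any separation between the classes,
$$e(\Pi)\le\frac12\sqrt{\frac kn}+\sqrt{\frac{\log k}{2d}},\qquad |e(K^t)-e(\Pi)|\le8\sqrt{\frac{t\log k}d}.$$
The unaugmented training set has error at least $R_1/2-\kappa$. If the features are noisy, so that $R_1$ is bounded below, augmentation therefore reduces the number of rows needed for small constant error from $e^{\Omega(d)}$ to $O(k)$, provided $\log k\ll d$.

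**A biased parity.** For $\theta\in(0,1)$, let $p(x)=2^{-d}\big(1+\theta(-1)^{\sum_ix^i}\big)$ on $\{0,1\}^d$. Then
$$e(K^t)\le\frac{\theta^{2t}}2+3\sqrt{\frac td},\qquad e(\Pi)\ge\frac\theta2-\sqrt{\frac{\log 4n}{2d}}.\tag{4}$$
Letting $d\to\infty$ with $n$ fixed, and then $\theta\to0$, proves the claim about the exponent in Theorem 2. If instead $\theta$ is fixed and $t\to\infty$ with $t=o(d)$, the Gibbs sampler is consistent and the single pass is not.

**One bad conditional.** Let $p$ be uniform on $\{0,1\}^d$ and let $q_1$ be uniform on $\{0,\frac12,1\}$. For $i\ge2$, let $q_i$ be a fair coin unless $x^1=\frac12$, in which case it returns 1. The total excess pseudolikelihood loss is only $\log\frac32$. The single pass through these conditionals has error at most $1/d$. The sequential sampler has error at least $(d-1)/(12d)$ after every positive number of rounds.

## 6 Discussion

On wide tables, a bounded number of Gibbs rounds succeeds exactly when a mixture of $n$ product distributions, one for each training row, already approximates the data distribution through the single pass. Sampling that mixture directly (i) needs one batch of network evaluations, (ii) never feeds synthetic rows back into the network, (iii) needs no sample splitting, and (iv) is close to locally minimax when $\delta$ is small.

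The results have limits. Inequality (2) is numerically informative only for small $t$ and small $\kappa$, so it does not by itself account for the narrow tables benchmarked in [1]. Theorem 3(a) has no such restriction on $n$ or $d$. For odd $t\ge3$, the best exponent lies between $1/(2t+2)$ and $1/(2t)$, and we have not determined it. Finally, our proof uses the reversibility that comes from a fresh random order in each round. We do not know whether Theorem 2 holds when one fixed order is repeated.

# Appendix

## A Methods Details

### A.1 Rows as Distribution Functions

Let $\mathcal H$ be the space of $d$-tuples of functions in $L^2[0,1]$, with inner product $\langle u,v\rangle_{\mathcal H}=\frac1d\sum_i\int_0^1u_iv_i$. We write $\|\cdot\|_2$ for the norm of $L^2[0,1]$. Embed a row by $\phi_i(x)(s)=\mathbf 1\{x^i\le s\}$, so that
$$\|\phi(x)-\phi(y)\|_{\mathcal H}^2=\rho(x,y).$$

A *field* is an element of $L^2(p;\mathcal H)$. Inner products and norms without subscripts refer to this space. Kernels act on fields by $(MV)(x)=\int V(y)\,M(x,dy)$.

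The components of the fields $F=(F_i)$ and $G^\sigma=(G_i^\sigma)$ are nested conditional expectations of $\phi_i$. Hence $\Pi\phi=F$, and
$$\delta_\sigma:=\|F-G^\sigma\|^2=\|F\|^2-\|G^\sigma\|^2=\langle\phi-G^\sigma,F\rangle,\qquad\delta=\mathbb E_\sigma\delta_\sigma .\tag{5}$$
An indicator has variance at most $\frac14$, so $\delta\le\frac14$ and $\|\phi-F\|^2\le\frac14$.

Each $P_i$ is an orthogonal projection on fields. Reversing the order of a product takes its adjoint, so $K$ is a self-adjoint contraction. Put
$$\psi=K\phi,\qquad Q_s=\langle\phi,K^s\phi\rangle=\int_{-1}^1\lambda^s\,d\nu(\lambda),$$
where $\nu$ is the spectral measure of $\phi$. By stationarity, $R_s=2(Q_0-Q_s)$. The positive measure $d\mu=2(1-\lambda)\,d\nu$ therefore satisfies
$$R_{s+1}-R_s=2(Q_s-Q_{s+1})=\int\lambda^s\,d\mu\qquad(s\ge0).\tag{6}$$
Its total mass is $R_1$.

### A.2 One Round

In the round from $Z_0$ to $Z_1$, let $C_i$ be the distribution function from which feature $i$ is redrawn, and let $C=(C_i)\in\mathcal H$. Given the order, every intermediate state has law $p$.

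Each $P_i$ is $p$-reversible, so the reversed path is distributed as a round in the reversed order. Also, $C_i$ depends only on features that update $i$ leaves unchanged. Thus
$$(Z_0,C,Z_1)\overset{\text{law}}=(Z_1,C,Z_0).\tag{7}$$

**Lemma A1.**

*(a) $\mathbb E[C\mid Z_0]=\psi(Z_0)$ and $\mathbb E\|C\|_{\mathcal H}^2=\|F\|^2=Q_1$. Consequently $R_1\le\frac12$ and $\mathbb E\|C-\psi(Z_0)\|_{\mathcal H}^2=\gamma/2$.*

*(b) $R_3-R_2\le2\gamma$.*

*(c) $\|F-\psi\|^2\le4\gamma$.*

*(d) $0\le\gamma\le8\delta$.*

*Proof.* (a) Let $U$ be the state just before update $i$. Then $U\sim p$, $U^i=Z_0^i$ and $C_i=F_i(U)$. The conditional mean of $\phi_i(Z_1)$ given the path up to $U$ is $C_i$. This gives $\mathbb E[C_i\mid Z_0]=\psi_i(Z_0)$ and
$$\mathbb E\int\phi_i(Z_0)\phi_i(Z_1)=\mathbb E\int\phi_i(U)F_i(U)=\mathbb E\|F_i(X)\|_2^2=\mathbb E\|C_i\|_2^2 .$$
Average over $i$. It follows that $R_1=2\|\phi-F\|^2\le\frac12$, and that $\mathbb E\|C-\psi(Z_0)\|_{\mathcal H}^2=Q_1-Q_2=\gamma/2$.

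(b) We have $R_3-R_2=2(Q_2-Q_3)=\mathbb E\|\psi(Z_0)-\psi(Z_1)\|_{\mathcal H}^2$. By (a) and (7), both $\psi(Z_0)$ and $\psi(Z_1)$ are at mean squared distance $\gamma/2$ from $C$. The triangle inequality gives the claim.

(c) Fix $i$. Start from $U_0\sim p$ and update the features other than $i$ in a uniformly random order, obtaining $U_1,\dots,U_{d-1}$. Let $A$ and $B$ be uniform on $\{0,\dots,d-1\}$, independent of each other and of this path. Then $(U_0,F_i(U_A))$ has the law of $(Z_0,C_i)$. By (a), the numbers
$$v_i=\mathbb E\|F_i(U_A)-\psi_i(U_0)\|_2^2$$
average to $\gamma/2$.

Given the path, $F_i(U_A)$ and $F_i(U_B)$ are i.i.d., so their mean squared distance is at most $2v_i$. For $a\le b$, the pair $(U_a,U_b)$ has the law of $(U_0,U_{b-a})$. Indeed, $U_a\sim p$ given the order, and the next $b-a$ features form a uniformly random ordered tuple. With $J=|A-B|$, we get
$$\mathbb E\|F_i(U_0)-F_i(U_J)\|_2^2\le2v_i .$$
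Since $\Pr(J=k)\le2/d=2\Pr(A=k)$ for $0\le k<d$, we also have
$$\mathbb E\|F_i(U_J)-\psi_i(U_0)\|_2^2\le2v_i .$$
Hence $\mathbb E\|F_i(U_0)-\psi_i(U_0)\|_2^2\le8v_i$. Average over $i$.

(d) Part (a) gives $\gamma\ge0$. Fix the order $\sigma$ and let $\bar\sigma$ be its reverse. The function $G_i^{\bar\sigma}$ depends only on features updated after $i$, and on these the state $U$ from (a) agrees with $Z_0$. Given $\sigma$, both $C$ and $F(Z_0)$ are therefore at mean squared distance $\delta_{\bar\sigma}$ from $G^{\bar\sigma}(Z_0)$. Since $\psi(Z_0)$ is the best predictor of $C$ from $Z_0$,
$$\gamma/2\le\mathbb E\|C-F(Z_0)\|_{\mathcal H}^2\le4\delta.\qquad∎$$

### A.3 Coupling and Tracing

**Lemma A2.** *Suppose that, given initial information that includes a random row $X$ and an order, a row $Y$ is drawn one feature at a time. Let $C_i$ be the distribution function used for $Y^i$. It may depend on the initial information and on earlier draws. Let $\xi(X)$ be a product measure with distribution functions $B(X)$. Then*
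$$\mathbb E\,W\big(\mathrm{Law}(Y\mid X),\xi(X)\big)\le\big(\mathbb E\|C-B(X)\|_{\mathcal H}^2\big)^{1/2}.$$

*Proof.* Use fresh independent uniform variables $u_i$ to set $Y^i=C_i^{-1}(u_i)$ and $\tilde Y^i=B_i^{-1}(u_i)$. Given $X$, the row $\tilde Y$ has law $\xi(X)$. Since $u_i$ is independent of $(C_i,B_i)$, we have $\mathbb E|Y^i-\tilde Y^i|=\mathbb E\int_0^1|C_i-B_i|$. Average over $i$ and apply Cauchy–Schwarz. ∎

Call a field $V$ a *fingerprint* if its entries are bounded by 1 in absolute value and
$$\mathbb E\exp\big(\omega\langle V(X),\phi(y)\rangle_{\mathcal H}\big)\le e^{\omega^2/(2d)}\qquad\text{for all }y\in[0,1]^d,\ \omega\in\mathbb R .$$
So the fingerprint of a random row is nearly orthogonal to every fixed row.

**Lemma A3.** *The fields $\phi-G^\sigma$ and $\phi-\psi$ are fingerprints. If $V$ is a fingerprint, so is $KV$.*

*Proof.* The bounds on the entries are clear. Note that $\langle\phi(x),\phi(y)\rangle_{\mathcal H}=\frac1d\sum_i(1-\max\{x^i,y^i\})$. Suppose $Y$ is drawn one feature at a time from distribution functions $C$. Then $\langle\phi(Y)-C,\phi(y)\rangle_{\mathcal H}$ is a sum of $d$ martingale differences, each with conditional range of length at most $1/d$. Hoeffding's lemma gives
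$$\mathbb E\exp\big(\omega\langle\phi(Y)-C,\phi(y)\rangle_{\mathcal H}\big)\le e^{\omega^2/(8d)}.\tag{8}$$
Drawing $X$ autoregressively in the order $\sigma$ proves the claim for $\phi-G^\sigma$.

For a Gibbs round, write
$$\phi(Z_0)-\phi(Z_1)=(\phi(Z_0)-C)-(\phi(Z_1)-C).$$
The second bracket satisfies (8), and by (7) so does the first. Cauchy–Schwarz gives the bound $e^{\omega^2/(2d)}$ for their difference. Conditioning on $Z_0$ and applying Jensen's inequality proves the claim for $\phi-\psi$.

The last claim also follows from Jensen's inequality, since $KV(Z_0)=\mathbb E[V(Z_1)\mid Z_0]$ and $Z_1\sim p$. ∎

**Lemma A4.** *For every fingerprint $V$ and kernel $M$,*
$$\langle V,M\phi\rangle\le e(M)+\kappa .$$
*Moreover, $\langle V,K^t\phi\rangle\le\sqrt{2I(Z_0;Z_t)/d}$.*

*Proof.* Let $h(y)=\max_j\langle V(x_j),\phi(y)\rangle_{\mathcal H}$. This function is 1-Lipschitz because the entries of $V$ are bounded by 1. Keeping only the $j$-th term of the maximum under $M(x_j,\cdot)$ gives
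$$\mathbb E\int h\,d\hat p_M\ge\langle V,M\phi\rangle .$$
For each fixed $y$, the sub-Gaussian maximal inequality gives $\mathbb Eh(y)\le\kappa$. Hence $\mathbb E\int h\,dp\le\kappa$, and duality proves the first bound.

For the second, we use the Donsker–Varadhan inequality as in [21]. For $\omega>0$ it gives $\omega\langle V,K^t\phi\rangle\le I(Z_0;Z_t)+\omega^2/(2d)$. Optimize over $\omega$. ∎

## B Proof of Theorems 2 and 3

**Step 1: Theorem 3(a).** Let $C^{(t)}$ be the distribution functions used in round $t$. Lemma A1(a), applied to that round, gives $\mathbb E\|C^{(t)}\|_{\mathcal H}^2=Q_1$ and $\mathbb E[C^{(t)}\mid Z_0]=K^t\phi(Z_0)$. Therefore
$$\mathbb E\|C^{(t)}-\psi(Z_0)\|_{\mathcal H}^2=Q_1-2Q_{t+1}+Q_2=\frac\gamma2+R_{t+1}-R_2 .$$
Apply Lemma A2 to round $t$, with $X=Z_0$ and $B=F$. Together with Lemma A1(c), this yields
$$\mathbb E\,W\big(K^t(X,\cdot),\Pi(X,\cdot)\big)\le\sqrt{\gamma/2+R_{t+1}-R_2}+2\sqrt\gamma .\tag{9}$$
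By (6) and Lemma A1(b),
$$R_{t+1}-R_2=\sum_{s=2}^t\int\lambda^s\,d\mu\le(t-1)\int\lambda^2\,d\mu\le2(t-1)\gamma .$$
So the right side of (9) is at most $\sqrt{2t\gamma}+2\sqrt\gamma\le4\sqrt{t\gamma}$.

**Step 2: small error forces small increments.** Let $\varepsilon$ denote either $e(K^t)+\kappa$ or $\sqrt{2I(Z_0;Z_t)/d}$. We may assume it is finite. Put $\eta=(4\varepsilon)^{1/\tau}$. For every fingerprint $V$, self-adjointness and Lemmas A3 and A4 give
$$\langle V,K^\tau\phi\rangle=\langle K^{\tau-t}V,K^t\phi\rangle\le\varepsilon .\tag{10}$$
Taking $V=\phi-\psi$ gives $Q_\tau-Q_{\tau+1}\le\varepsilon$. By (6), this says $\int\lambda^\tau\,d(2\mu)\le\eta^\tau$. It follows that
$$R_{s+1}-R_s\le\eta^s/2\qquad(1\le s\le\tau).\tag{11}$$
For $\tau=1$ this is the inequality just obtained. For even $\tau$ it follows from Hölder's inequality, because $2\mu$ has mass $2R_1\le1$. In particular, $2\gamma\le\eta$.

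**Step 3: Theorem 3(b).** We show that $\delta\le\eta$ as well. Since $\delta\le\frac14$, we may assume $\eta\le\frac14$. We have $Q_{2\tau}\le Q_\tau$: for even $\tau$ because $\lambda^{2\tau}\le\lambda^\tau$, and for $\tau=1$ because $\gamma\ge0$. Taking $V=\phi-G^\sigma$ in (10) gives
$$Q_\tau\le\varepsilon+\langle G^\sigma,K^\tau\phi\rangle\le\varepsilon+\tfrac12\|G^\sigma\|^2+\tfrac12Q_{2\tau}.$$
Hence $Q_\tau\le\|G^\sigma\|^2+2\varepsilon$. Using (5), the identity $\|F\|^2=Q_1$, and (11), we obtain
$$\delta_\sigma\le Q_1-Q_\tau+2\varepsilon\le\frac14\sum_{s=1}^{\tau-1}\eta^s+\frac{\eta^\tau}2\le\frac\eta3+\frac\eta2\le\eta .$$
Thus $r\le\eta$, that is, $\varepsilon\ge r^\tau/4$. The two choices of $\varepsilon$ give the two claims.

**Step 4: inequality (2).** Take $\varepsilon=e(K^t)+\kappa$, and suppose first that $\eta\le\frac14$. By (11), $\gamma\le\eta/2$ and $R_{t+1}-R_2\le\frac12\sum_{s\ge2}\eta^s\le\eta/6$. Also $e(K^t)\le\eta^\tau/4\le\sqrt\eta/8$. Now (1) and (9) give
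$$e(\Pi)\le\Big(\frac18+\sqrt{\frac5{12}}+\sqrt2\Big)\sqrt\eta\le\frac52\sqrt\eta .$$
The same bound holds for $\eta>\frac14$, because $e(\Pi)\le1$. Finally, $\sqrt\eta\le2\varepsilon^{1/(2\tau)}$.

**Step 5: inequality (3).** By (5) and Lemma A4,
$$\delta_\sigma=\langle\phi-G^\sigma,\Pi\phi\rangle\le e(\Pi)+\kappa .$$
So $\gamma\le8(e(\Pi)+\kappa)$. Combine this with Theorem 3(a) and (1), noting that $4\sqrt8\le12$.

The equivalence in Theorem 2 follows from (2) and (3). The claim about the exponent follows from (4), which is proved in Appendix E. ∎

## C Proof of Corollary 4

**(b) implies (c).** This holds because $W\le\mathrm{TV}$.

**(c) implies (a).** Since $\kappa\to0$, Theorem 3(b) gives $\delta\to0$. Write $\mathrm{ent}(G)$ for the entropy of the law on $\Sigma$ with distribution function $G$. With $i$ and $\sigma$ uniform, the chain rule gives
$$\mathrm{DTC}(p)/d=\mathbb E\big[\mathrm{ent}(G_i^\sigma)-\mathrm{ent}(F_i)\big].$$
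On laws supported on $\Sigma$, the function $\mathrm{ent}$ is bounded and uniformly continuous for $\|\cdot\|_2$. Since $\mathbb E\|F_i-G_i^\sigma\|_2^2=\delta\to0$, the right side tends to zero.

**(a) implies (b).** This is an entropy count followed by the standard soft-covering argument [22; 14, §8.3]. Every update starts from a state with law $p$, so
$$H(Z_1\mid Z_0)\ge H(Z_1\mid Z_0,\sigma)=\sum_iH(X^i\mid X^{-i}).$$
Hence $I:=I(Z_0;Z_1)=o(d)$.

Let $\imath(x,y)=\log\big(K(x,y)/p(y)\big)$. Under the law of $(Z_0,Z_1)$, its negative part has mean at most $\mathbb Ee^{-\imath}\le1$. Thus $\Pr(\imath>a)\le(I+1)/a$ for $a>0$.

Split $K=K'+K''$, where $K'$ keeps the pairs with $\imath\le a$. Then $\mathbb EK'(X,y)^2\le e^ap(y)^2$. Summing standard deviations over $y$ shows that $K'$ contributes at most $\sqrt{e^a/n}$ to $\mathbb E\|\hat p_K-p\|_1$. The part $K''$ contributes at most $2\Pr(\imath>a)$. Therefore
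$$\mathbb E\,\mathrm{TV}(\hat p_K,p)\le\frac{I+1}a+\frac12\sqrt{\frac{e^a}n}.$$
Take $a=\sqrt{d(I+1)}$ and $n=\lceil e^{2a}\rceil$. ∎

## D Proofs of Proposition 5 and Theorem 6

**Proof of Proposition 5.** Couple the learned and exact passes one feature at a time. Their augmentation distributions are then within $\beta$ in $W$, for every dataset. Lemma 1 gives the first claim.

The second is the usual Hellinger argument for maximum likelihood [23]. Fix $i$ and condition on all other columns. For a candidate $q$, let $\Lambda(q)$ be its likelihood ratio against $p_i$ on the $n$ rows, and set
$$h_j(q)=1-\int\sqrt{q(\cdot\mid x_j^{-i})\,p_i(\cdot\mid x_j^{-i})}.$$
Then $\mathbb E\sqrt{\Lambda(q)}=\prod_j(1-h_j(q))\le e^{-\sum_jh_j(q)}$. The maximizer $q_i$ has $\Lambda(q_i)\ge1$, so
$$\mathbb E\,e^{\sum_jh_j(q_i)}\le\sum_qe^{\sum_jh_j(q)}\,\mathbb E\sqrt{\Lambda(q)}\le N .$$
Jensen's inequality gives $\mathbb E\sum_jh_j(q_i)\le\log N$. Since $W_1\le\mathrm{TV}\le\sqrt{2h_j}$ at row $j$, Cauchy–Schwarz completes the proof. ∎

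**Proof of Theorem 6.** We first choose $S$ by a conditioning argument, as in [14]. For $i\notin A$, let $F_i^A=\mathbb E[F_i\mid X^A]$. Let $b_k$ be the average of $\mathbb E\|F_i-F_i^A\|_2^2$ over pairs $(i,A)$ with $|A|=k$ and $i\notin A$. This sequence is nonincreasing, and $\delta=\frac1d\sum_{k=0}^{d-1}b_k$. For $s=\lfloor\alpha d\rfloor$ we get $b_s\le\delta d/(s+1)\le\delta/\alpha$. Hence some $S$ of size $s$ satisfies
$$\frac1d\sum_{i\notin S}\mathbb E\|F_i-F_i^S\|_2^2\le\delta/\alpha .\tag{12}$$

Let $M(x,\cdot)=p(\cdot\mid x^S)$. Let $\xi(x)$ be the product measure that copies $x^S$ and has distribution functions $F_i^S(x)$ elsewhere.

Draw $Y\sim M(X,\cdot)$ by copying $X^S$ and drawing the remaining features autoregressively. Then $Y\sim p$, and feature $i\notin S$ uses $F_i^{A_i}(Y)$ for some $A_i\supseteq S$ with $i\notin A_i$. Conditional expectation is a contraction, so
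$$\mathbb E\|F_i^{A_i}-F_i^S\|_2^2\le\mathbb E\|F_i-F_i^S\|_2^2 .$$
Lemma A2 and (12) give $\mathbb EW(M(X,\cdot),\xi(X))\le\sqrt{\delta/\alpha}$. Coupling one feature at a time gives $\mathbb EW(\xi(X),\Pi(X,\cdot))\le\alpha+\sqrt{\delta/\alpha}$. By (1),
$$e(M)\ge e(\Pi)-\alpha-2\sqrt{\delta/\alpha}.\tag{13}$$

Now draw $z_1,\dots,z_{2n}$ independently from $p$ and set
$$p'=\frac1{2n}\sum_{l=1}^{2n}M(z_l,\cdot).$$
Then $\mathbb Ep'=p$. For $i\notin S$, the kernel $P_i$ preserves $p$ and leaves $x^S$ unchanged. By uniqueness of disintegrations, it preserves $M(z,\cdot)$ for almost every $z$. It therefore preserves $p'$ almost surely, which is claim (a).

Generate each of the $n$ observed rows by choosing a uniform index $l$ and sampling from $M(z_l,\cdot)$. Let $T$ consist of the $n$ smallest indices that were never chosen. Let $\mathcal F$ contain the chosen indices, the rows, the estimator's randomness and $(z_l)_{l\notin T}$. Given $\mathcal F$, the points $(z_l)_{l\in T}$ are still independent with law $p$. With $\bar p=\mathbb E[p'\mid\mathcal F]$, we have
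$$p'-\bar p=\frac12\Big(\frac1n\sum_{l\in T}M(z_l,\cdot)-p\Big).$$
By duality, $W$ is a norm of the difference of its arguments. Hence $\mathbb EW(p',\bar p)=\frac12e(M)$. Since $\tilde p$ is $\mathcal F$-measurable, Jensen's inequality gives $\mathbb EW(\tilde p,\bar p)\le\mathbb EW(\tilde p,p')$. The triangle inequality now gives $\frac12e(M)\le2\,\mathbb EW(\tilde p,p')$, and (13) proves (b). ∎

## E Example Details

**Latent classes.** Let $Y$ be the hidden label. In any order, conditional independence and the chain rule give
$$I(X^i;X^{>i}\mid X^{<i})+I(X^i;Y\mid X^{-i})=I(X^i;Y\mid X^{<i}).$$
The right sides sum to $I(X;Y)\le\log k$.

Pinsker's inequality, applied to the first terms on the left, gives $\delta\le(\log k)/(2d)$. Theorem 3(a) and $\gamma\le8\delta$ then give the bound on $|e(K^t)-e(\Pi)|$. Applied to the second terms, it gives
$$\mathbb EW\big(\Pi(X,\cdot),p(\cdot\mid Y)\big)\le\sqrt{(\log k)/(2d)}.$$
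The empirical law of the $n$ hidden labels has expected total variation error at most $\frac12\sqrt{k/n}$. Adding these two errors bounds $e(\Pi)$.

For the unaugmented data, apply Lemma A4 with the identity kernel and $V=\phi-\psi$. The error is at least $Q_0-Q_1-\kappa=R_1/2-\kappa$.

**A biased parity.** Write the features as signs. The parities of the state after successive updates are i.i.d. signs with mean $\theta$, independent of the orders and of $Z_0$. Each update multiplies its feature by the product of the old and new parities. Given $Z_0$, the signs $N_i=Z_t^iZ_0^i$ are therefore exchangeable.

With probability at least $1-4t/d$, in every round features 1 and 2 are not adjacent and neither comes first. On this event, $N_1N_2$ is a product of $4t$ distinct parities. So $\mathbb E[N_1N_2\mid Z_0]\le\theta^{4t}+4t/d$, and the average $\bar N$ satisfies
$$\mathbb E\big[|\bar N|\ \big|\ Z_0\big]\le\theta^{2t}+\sqrt{5t/d}.$$

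Let $N'$ be a uniform sign vector, so that $\mathbb E|\bar N'|\le d^{-1/2}$. Both vectors are exchangeable, so they can be coupled with nested sets of plus signs. They then differ in a fraction $|\bar N-\bar N'|/2$ of places. Also, $p$ is within $1/d$ of the uniform law in $W$, since its first $d-1$ features are uniform. For every $x$, we obtain
$$W(K^t(x,\cdot),p)\le\frac12\Big(\theta^{2t}+\sqrt{5t/d}+d^{-1/2}\Big)+\frac1d\le\frac{\theta^{2t}}2+3\sqrt{\frac td}.$$
Convexity of $W$ gives the first bound in (4).

For the second, use the 1-Lipschitz function $h(y)=\frac1{2d}\max_j|\sum_iy^ix_j^i|$. Under $\Pi(x_j,\cdot)$, every product $y^ix_j^i$ has mean $\theta\prod_lx_j^l$. Hence $\int h\,d\hat p_\Pi\ge\theta/2$. Since $p$ is at most twice the uniform law, the sub-Gaussian maximal inequality gives $\int h\,dp\le\frac1{2d}\sqrt{2d\log4n}$. Subtracting proves the bound.

**One bad conditional.** At a real row, every conditional except $q_1$ is exact. So the single pass has error at most $1/d$.

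In the last sequential round, a given feature $i\ge2$ is updated after feature 1 with probability $\frac12$. In that case $x^1=\frac12$ with probability $\frac13$. The mean of feature $i$ is therefore at least $\frac12+\frac1{12}$, while feature 1 has mean $\frac12$. The 1-Lipschitz function $\frac1d\sum_ix^i$ shows that the error is at least $(d-1)/(12d)$.
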